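\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\bC{{\mathbb C}}
\def\bP{{\mathbb P}}
\def\sC{\mathscr{C}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cO{{\mathcal O}}
\def\st{\, : \,}
\def\pd{{\bf PD}}
\def\re{{\rm Re}\,}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Kernel Smoothness Implied by Convergence Rates of Irregular Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
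For an $\alpha$-H\"older continuous kernel, kernel regression converges uniformly at rate $\alpha/2$ in the fill distance.
We ask how much smoothness of the kernel is, conversely, forced by this rate.
For translation invariant kernels, without any assumption on their Fourier transform, we prove that the rate $\alpha/2$
forces a modulus of smoothness $\cO((t \sqrt{\log(1/t)})^\alpha)$, for any $\alpha>0$.
We then show that the logarithm is sharp: in every dimension there is a kernel with exactly this modulus
which nevertheless attains the rate $\alpha/2$ on all sampling sets.
\end{abstract}

%%=============================================%%
\section{Introduction}
%%=============================================%%
Error estimates for the recovery of functions in a reproducing kernel Hilbert space (RKHS)~\cite{Aronszajn1950}
turn smoothness of the kernel into powers of the fill distance $h$ of the sampling points~\cite{Madych1990,Wendland2005,Wu1993}.
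A version with very few assumptions was given by Iske~\cite[Section~5.2]{Iske2025}:
if the kernel is $\alpha$-H\"older continuous, then kernel regression, i.e., minimum norm interpolation,
has uniform error $\cO(h^{\alpha/2})$ for every target in the RKHS and every dense sequence of points.
That paper ends by asking whether properties of the kernel can be inferred from properties of a target.
This suggests a related question. Does the {\em convergence rate} give back the H\"older continuity of the kernel?

\medskip
The known converse results do not decide this.
The inverse theorems of Schaback and Wendland~\cite{Schaback2002} and of Wenzel~\cite{Wenzel2023,Wenzel2026}
start from a kernel of known Sobolev smoothness and infer smoothness of the target.
Fiedler~\cite{Fiedler2023} infers H\"older continuity of the kernel, but from that of all functions in its RKHS.
The closest result is Schaback's lower bound~\cite{Schaback1995}, cf.~\cite[Chapter~12]{Wendland2005}.
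For a kernel $\Phi(x-y)$ on $\R^d$ with positive continuous Fourier transform $\hat\Phi$, it states that the power function $P_X$ satisfies
\begin{equation}
\label{equ:schaback}
    P_X(y)^2 \geq c_d \, h^{-d} \inf_{|\xi| \leq C_d/h} \hat\Phi(\xi)
\end{equation}
if $y \notin X$ and the points of $X \cup \{y\}$ have mutual distances at least $h$.
This is sharp when $\hat\Phi$ decays like a power.
In general, however, a bound on the infimum of $\hat\Phi$ says nothing about the smoothness of $\Phi$.

\medskip
In this work, we answer the question for all translation invariant kernels.
Let $\mu$ be the spectral measure of $\Phi$, and let $E(h)$ be the worst uniform error over the unit ball of the RKHS
and all sampling sets of fill distance at most $h$. We prove
\begin{equation}
\label{equ:main}
    E(h)^2 \geq c \, \mu \left\{ \xi \st |\xi| \geq C h^{-1} \sqrt{\log(1/h)} \right\},
\end{equation}
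with constants that do not depend on the kernel (Theorem~\ref{thm:inverse}).
Hence the rate $\alpha/2$ implies smoothness of order $\alpha$ up to the factor $(\log(1/t))^{\alpha/2}$ (Corollary~\ref{cor:inverse}).
One might expect that the logarithm can be removed. We show that it cannot even be reduced (Theorem~\ref{thm:sharp}).
Thus a kernel can perform, on every sampling set, as if the fill distance were smaller by a factor $\sqrt{\log(1/h)}$, and no kernel gains more.
Our proof of~\eqref{equ:main} adapts an argument of Feldheim, Feldheim, Jaye, Nazarov and Nitzan~\cite{FFJNN2020}
on Gaussian processes with a spectral gap.

\medskip
We proceed as follows.
We collect three standard facts (in Section~\ref{sec:facts}), state the problem (in Section~\ref{sec:problem}),
and examine its assumptions (in Section~\ref{sec:assumptions}).
We then prove the inverse theorem (in Section~\ref{sec:inverse}) and its sharpness (in Section~\ref{sec:sharp}).

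%%=============================================%%
\section{Three Basic Facts on Kernel Regression}
\label{sec:facts}
%%=============================================%%
We write $|\cdot|$ for the Euclidean norm and $B(y,r)$ for closed balls.
Throughout, $\Omega \subset \R^d$, $d \geq 1$, is non-empty and compact, and there is a $\kappa \in (0,1]$ such that
\begin{equation}
\label{equ:domain}
    \Omega \cap B(y,r) \mbox{ contains a ball of radius } \kappa r,
    \quad \mbox{ for all } y \in \Omega, \; 0 < r \leq 1.
\end{equation}
This holds, e.g., under an interior cone condition.
As in~\cite{Iske2025}, $K \in \pd(\Omega)$ means that $K$ is continuous, symmetric and strictly positive definite on $\Omega$.
Its RKHS is $\cH_{K,\Omega}$, with norm $\|\cdot\|_K$.
For finite $X \subset \Omega$, $s_{f,X}$ is the interpolant to $f$ on $X$ from the span of $\{K(x,\cdot) \st x \in X\}$,
and $h_{X,\Omega} = \max_{y \in \Omega} \min_{x \in X} |y-x|$ is the fill distance.
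For functions on $\Omega$, $\|\cdot\|_\infty$ is the maximum norm on $\Omega$.

\bigskip
{\bf Fact~1:}
The map $f \mapsto s_{f,X}$ is an orthogonal projection, and so the {\em power function}
$P_X(y) := \sup \{ |f(y) - s_{f,X}(y)| \st \|f\|_K \leq 1 \}$ satisfies
\begin{equation}
\label{equ:power}
    P_X(y) = \sup \left\{ |f(y)| \st \|f\|_K \leq 1, \; f|_X = 0 \right\}.
\end{equation}
Moreover, $P_X(y)$ is the distance of $K(y,\cdot)$ from the above span.
It depends continuously on $y$ and on the pairwise distinct points of $X$.

\bigskip
{\bf Fact~2:}
If $K(x,y) = (\varphi(x),\varphi(y))$ for a map $\varphi$ into a real Hilbert space, then $\cH_{K,\Omega}$ consists of the functions
$f = (g,\varphi(\cdot))$, and $\|f\|_K$ is the least norm of such a $g$, cf.~\cite[Theorem~4.21]{Steinwart2008}.

We call $K \in \pd(\R^d)$ {\em translation invariant} if $K(x,y) = \Phi(x-y)$.
By Bochner's theorem, $\Phi(x) = \int e^{i x \cdot \xi} \, d\mu(\xi)$ for a finite even measure $\mu$, the {\em spectral measure}.
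In this case, $\cH_{K,\Omega}$ consists of the functions
\begin{equation}
\label{equ:native}
    f(x) = \int e^{i x \cdot \xi} g(\xi) \, d\mu(\xi),
    \qquad \mbox{ where } g \in L^2(\mu), \; g(-\xi) = \overline{g(\xi)},
\end{equation}
and $\|f\|_K$ is the least possible $\|g\|_{L^2(\mu)}$.

\bigskip
{\bf Fact~3:}
Sampling sets are {\em norming sets}~\cite{Jetter1999} for polynomials.
For $m \in \N$ there is a $D = D(m,d) \geq m$ such that
\begin{equation}
\label{equ:norming}
    \max_U |p| \leq 2 \max_{X \cap U} |p|
\end{equation}
whenever $h_{X,\Omega} \leq h$, $U \subset \Omega$ is a ball of radius $Dh$, and $p$ has degree at most $m$.
Indeed, every point of $U$ lies within $2h$ of $X \cap U$, and $|\nabla p| \leq C(m,d) (Dh)^{-1} \max_U |p|$ on $U$.

For $y \in \Omega$ and $h \leq \kappa/D$ we can take $U \subset B(y,Dh/\kappa)$, whence $|p(y)| \leq C \max_{X \cap U} |p|$.
By the Hahn--Banach theorem there are weights $c_x$, $x \in X \cap U$, with $\sum |c_x| \leq C$ and $p(y) = \sum c_x p(x)$ for all such $p$.
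Let $|g|_m$ be the supremum over $\R^d$ of the moduli of all partial derivatives of $g$ of order $m$. Taylor's formula gives
\begin{equation}
\label{equ:sampling}
    \Big| g(y) - \sum_x c_x g(x) \Big| \leq C \min \left\{ \|g\|_\infty, \; h^m |g|_m \right\}.
\end{equation}

%%=============================================%%
\section{The Inverse Problem and Further Notations}
\label{sec:problem}
%%=============================================%%
For a sequence $X = (x_k)_{k \in \N}$ of pairwise distinct points in $\Omega$, let $X_n = \{x_1,\ldots,x_n\}$ and $h_n = h_{X_n,\Omega}$.
The following property is the conclusion of the convergence result in~\cite[Section~5.2]{Iske2025}, with $\beta = \alpha/2$.

\begin{definition}
\label{def:rate}
A kernel $K \in \pd(\Omega)$ {\em attains the rate} $\beta>0$ on $\Omega$, if
$$
    \| f - s_{f,X_n} \|_\infty = \cO(h_n^\beta) \quad \mbox{ for } n \to \infty
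$$
holds for every $f \in \cH_{K,\Omega}$ and every such sequence $X$ with $h_n \to 0$.
The implied constant may depend on $f$ and on $X$.
\end{definition}

{\bf Problem Formulation:}
Suppose that $K(x,y) = \Phi(x-y)$ attains the rate $\alpha/2$. Find the best bound that follows for the {\em modulus of smoothness}
$$
    \omega_r(\Phi,t) := \sup_{|v| \leq t} \, \sup_{x \in \R^d} |\Delta_v^r \Phi(x)|,
    \qquad \mbox{ where } \Delta_v \Phi = \Phi(\cdot+v) - \Phi,
$$
of integer order $r > \alpha$. For $\alpha<1$ we may take the modulus of continuity $\omega_1$.

\medskip
We work with the {\em worst case error} and the {\em spectral tail},
$$
    E(h) := \sup \left\{ \|P_X\|_\infty \st h_{X,\Omega} \leq h \right\}
    \quad \mbox{ and } \quad
    T(R) := \mu \{ \xi \st |\xi| \geq R \}.
$$
Applying~\eqref{equ:sampling} to $g(x) = e^{i x \cdot \xi}$ gives the classical direct estimate~\cite{Madych1990,Wu1993}
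\begin{equation}
\label{equ:direct}
    E(h)^2 \leq C \int \min \{ 1, h|\xi| \}^{2m} \, d\mu(\xi)
    \qquad \mbox{ for } h \leq \kappa/D.
\end{equation}
In particular, $T(R) = \cO(R^{-\alpha})$ implies the rate $\alpha/2$.
The link between tails and smoothness is also classical~\cite{Boas1967}. We need it in the following form.

\begin{lemma}
\label{lem:step}
For any $R>0$ there is a $v \in \R^d$ with $|v| \leq 2\pi\sqrt{d}/R$ and
$$
    \mu \{ \xi \st \cos(v \cdot \xi) \leq -1/2 \} \geq T(R)/(6d).
$$
Moreover, for all $r \in \N$ and $t>0$,
\begin{equation}
\label{equ:modulus}
    \frac{1}{6d} \, T \big( 2\pi\sqrt{d}/t \big) \leq \omega_r(\Phi,t) \leq \int \min \{ 2, t|\xi| \}^r \, d\mu(\xi).
\end{equation}
\end{lemma}

\begin{proof}
For some coordinate $l$, the set $\{ |\xi^{(l)}| \geq R/\sqrt{d} \}$ has measure at least $T(R)/d$.
Let $v$ point in this coordinate direction, with length uniformly distributed in $[0,2\pi\sqrt{d}/R]$.
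For $\xi$ in that set, $|v \cdot \xi|$ is uniformly distributed in some $[0,b]$ with $b \geq 2\pi$,
so that $\cos(v \cdot \xi) \leq -1/2$ with probability at least $1/6$. Fubini's theorem gives the first claim.
The lower bound in~\eqref{equ:modulus} now follows from
$$
    2^r \omega_r(\Phi,|v|) \geq |\Delta_v^{2r} \Phi(-rv)| = \int (2 - 2\cos(v \cdot \xi))^r \, d\mu(\xi),
$$
and the upper bound from $|e^{i v \cdot \xi} - 1| \leq \min\{2,|v||\xi|\}$.
\end{proof}

%%=============================================%%
\section{Discussion of the Assumptions}
\label{sec:assumptions}
%%=============================================%%

\subsection{Assumptions on the Kernel}
Translation invariance is our only structural assumption. The spectral measure may be singular, and it may have gaps.
For general kernels there is no inverse theorem.
Indeed, if $w>0$ is continuous on $\Omega$, then the power function of $w(x) w(y) e^{-|x-y|^2}$ is $w$ times that of the Gaussian.
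By~\eqref{equ:direct} this kernel attains every rate, however rough $w$ is.

\subsection{Assumptions on the Target Functions}
Definition~\ref{def:rate} requires no uniformity in the target or in the sequence. Both come for free.

\begin{lemma}
\label{lem:uniform}
A kernel $K \in \pd(\Omega)$ attains the rate $\beta$, iff $E(h) = \cO(h^\beta)$ for $h \to 0$.
\end{lemma}

\begin{proof}
The condition is clearly sufficient. Suppose that it fails.
Then there are finite sets $Y \subset \Omega$ for which $\|P_Y\|_\infty / h_{Y,\Omega}^\beta$ is arbitrarily large.
As power functions are uniformly bounded, a large ratio forces a small fill distance.

For $l \in \N$, let $O_l \subset \Omega^\N$ consist of all sequences for which there is an $n$ such that
$x_1,\ldots,x_n$ are pairwise distinct and $\|P_{X_n}\|_\infty > l \, h_n^\beta$.
By Fact~1, $O_l$ is open in the product topology.
It is also dense. To see this, let $z_1,\ldots,z_k \in \Omega$. We may assume that they are pairwise distinct, since $\Omega$ has no isolated points.
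Now take $Y$ as above, with a very large ratio, and enumerate it starting with its points nearest to $z_1,\ldots,z_k$.

By Baire's theorem some sequence $X$ lies in all $O_l$.
The corresponding indices $n$ are unbounded, so its points are pairwise distinct, and $h_n \to 0$.
The operators $f \mapsto h_n^{-\beta}(f - s_{f,X_n})$ from $\cH_{K,\Omega}$ to $\sC(\Omega)$ have unbounded norms.
By the Banach--Steinhaus theorem they are unbounded at some $f$.
\end{proof}

\subsection{Assumptions on the Sampling Points}
It is essential that the rate is required for more than one prescribed sequence of points.

\begin{proposition}
Let $X$ be a sequence of pairwise distinct points in $\Omega$, and let $\eps_n>0$ be arbitrary.
Then there is a translation invariant $K \in \pd(\R^d)$ with $\|P_{X_n}\|_\infty \leq \eps_n$ for all $n \geq 2$,
which is not H\"older continuous of any order.
\end{proposition}

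\begin{proof}
We take $\Phi(x) = \sum_k a_k^2 \cos(\xi_k \cdot x)$.
Let $D_k(\xi_1,\ldots,\xi_k)$ be the determinant for interpolation on $X_{2k}$ by the functions $\cos(\xi_l \cdot x)$, $\sin(\xi_l \cdot x)$, $l \leq k$.
This real analytic function is not identically zero.
Indeed, for $\xi_l = (2l-1)\xi$, where $\xi$ is small and $\xi \cdot x_1, \ldots, \xi \cdot x_{2k}$ are distinct, it is a non-zero multiple of a non-zero Vandermonde determinant.
Hence we can choose the $\xi_k$ successively, each time avoiding only a null set, so that no $D_l(\xi_1,\ldots,\xi_k,\cdot)$, $l \geq k$, vanishes identically.

Let $a_1 = 1$. Once $\xi_1,\ldots,\xi_k$ are chosen, let $\Lambda_k$ be the Lebesgue constant on $\Omega$ of the above interpolation, and take $0 < a_{k+1} \leq a_k/2$ with
$$
    2 a_{k+1} (1+\Lambda_k) \leq \min \{ \eps_{2k}, \eps_{2k+1} \}.
$$
For odd $k$ we require $|\xi_k| \geq e^{1/a_k}$, and we let the $\xi_k$ with even $k$ be dense in $\R^d$.
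The density makes $K$ strictly positive definite.
For odd $k$ we have $T(|\xi_k|) \geq (\log|\xi_k|)^{-2}$, which excludes H\"older continuity by~\eqref{equ:modulus}.
If $\|f\|_K \leq 1$, then the frequencies $\pm\xi_l$, $l>k$, contribute at most $2a_{k+1}$ to $f$ in~\eqref{equ:native}.
If also $f$ vanishes on $X_{2k}$, the others contribute at most $2a_{k+1}\Lambda_k$ on $\Omega$. Now use~\eqref{equ:power}.
\end{proof}

%%=============================================%%
\section{From Convergence Rates to Smoothness}
\label{sec:inverse}
%%=============================================%%
By~\eqref{equ:power}, we have to find a function of moderate norm which is large at one point and has a zero near every point of $\Omega$.
A general RKHS admits no multiplication by cut-off functions, so we cannot place the zeros by hand.
We instead take a random function of high frequency and sample at its zeros.

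\subsection{Sign Changes of Random Functions}
A centred stationary Gaussian sequence with a spectral gap stays positive for $n$ steps with probability at most $e^{-cn^2}$, as shown in~\cite{FFJNN2020}.
Paths of stationary processes do not in general lie in the RKHS, so we need a variant for damped sums.
In the following proof, the extremal polynomial and its conversion into a polynomial with non-negative coefficients are taken from~\cite[Section~4]{FFJNN2020}.
The multiplier estimate~\eqref{equ:multiplier} is what replaces stationarity.

\begin{lemma}
\label{lem:persistence}
Let $\varrho$ be a complex measure on $\Gamma = \{ z \in \bC \st |z|=1, \, \re z \leq -1/2 \}$ whose moments $u(k) = \int z^k d\varrho(z)$, $k \in \Z$, are real.
Let $\gamma_l$ be independent standard normal variables, let $w_l = (1+|l|)^{-2}$, and
$$
    F(k) := \sum_{l \in \Z} \gamma_l w_l \, u(k+l).
$$
Then, for all $n \geq n_0$, where $n_0$ is an absolute constant,
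$$
    \bP \{ F(k) > 0 \mbox{ for } k = 0,\ldots,22n \} \leq e^{-n^2}.
$$
\end{lemma}

\begin{proof}
We define a continuous seminorm on $\sC(\Gamma)$ by
$$
    N(g)^2 := \sum_{l \in \Z} w_l^2 \, \Big| \int z^l g(z) \, d\varrho(z) \Big|^2.
$$
For a real polynomial $p(z) = \sum p_k z^k$, the variable $F[p] := \sum p_k F(k)$ is centred normal with standard deviation $N(p)$.
Since $w_{l-k} \leq (1+|k|)^2 w_l$, we have
\begin{equation}
\label{equ:shift}
    N(z^k g) \leq (1+|k|)^2 N(g) \qquad \mbox{ for all } k \in \Z.
\end{equation}
Let $V = \{ z \st |z| < 5/4, \, \re z < -1/4 \}$, and fix a smooth function $\chi$ on the unit circle with support in $V$ and $\chi = 1$ on $\Gamma$.
If $g$ is bounded and holomorphic on $V$, then by Cauchy's estimates the $k$-th Fourier coefficient of $\chi g$ is at most $C (1+|k|)^{-4} \sup_V |g|$ in modulus.
So~\eqref{equ:shift} yields, with an absolute constant $C_0$,
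\begin{equation}
\label{equ:multiplier}
    N(gp) \leq C_0 \sup_V |g| \cdot N(p).
\end{equation}

Let $\sigma$ be the minimum of $N(p)$ over all real polynomials of degree at most $n$ with $\sum p_k^2 = 1$, and let $p$ be a minimizer.
We write
$$
    p(z) = c \prod_a \frac{z-a}{1+|a|},
$$
where $a$ runs through the zeros of $p$ with multiplicity.
Each factor is bounded by one on the unit circle, so that $|c| \geq 1$. Now let
$$
    q(z) := \Big( \frac{1+z}{2} \Big)^{20n} \prod_{\re a \leq 0} \frac{z-a}{1-a}.
$$
By pairing conjugate zeros we see that $q$ has non-negative coefficients. Its degree is at most $21n$, and $q(1) = 1$.
For $z \in V$ we have $|1+z| \leq 3/2$, and
\begin{align*}
    |1-a| &\geq (1+|a|)/\sqrt{2} && \mbox{ if } \re a \leq 0, \\
    |z-a| &\geq \max \{ 1/4, \, |a| - 5/4 \} \geq (1+|a|)/10 && \mbox{ if } \re a > 0.
\end{align*}
Thus $q/p$ is holomorphic on $V$ and bounded there by $(10 \cdot (3/4)^{20})^n \leq e^{-3n}$.
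For $\tilde q := (1+z+\cdots+z^n) \, q$ we obtain from~\eqref{equ:shift} and~\eqref{equ:multiplier}
$$
    N(\tilde q) \leq C_0 (n+1)^3 e^{-3n} \sigma.
$$

Some coefficient $q_b$, $b \leq 21n$, is at least $1/(22n)$, and hence so are $\tilde q_b,\ldots,\tilde q_{b+n}$.
On the event in question we therefore have
$$
    0 < F(k) \leq 22n \, F[\tilde q] \qquad \mbox{ for } b \leq k \leq b+n.
$$
If $N(\tilde q) = 0$, this has probability zero. Otherwise $\sigma>0$.
By~\eqref{equ:shift}, any linear combination of $F(b),\ldots,F(b+n)$ with a unit coefficient vector has standard deviation at least $\sigma/(22n)^2$.
So the joint density of these variables is bounded by $((22n)^2/\sigma)^{n+1}$.
According to whether or not $F[\tilde q] > 2n N(\tilde q)$, we bound the probability of our event by
$$
    e^{-2n^2} + \Big( 44 n^2 N(\tilde q) \, \frac{(22n)^2}{\sigma} \Big)^{n+1}
    \leq e^{-2n^2} + \big( C n^7 e^{-3n} \big)^{n+1}.
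$$
As $C$ is absolute, this is at most $e^{-n^2}$ for $n \geq n_0$.
\end{proof}

\subsection{The Inverse Theorem}

\begin{theorem}
\label{thm:inverse}
There are constants $c,C,h_0>0$, depending only on $\Omega$, with the following property.
For any translation invariant $K \in \pd(\R^d)$, any $y \in \Omega$ and any $h \in (0,h_0]$, there is a finite set $X \subset \Omega$,
with $h_{X,\Omega} \leq h$ and with mutual distances at least $h/4$, such that
$$
    P_X(y)^2 \geq c \; T \Big( C h^{-1} \sqrt{\log(1/h)} \Big).
$$
\end{theorem}

\begin{proof}
Let $Z \subset \Omega$ be a maximal set with mutual distances at least $h/2$. It has $\cO(h^{-d})$ points.
For each $z \in Z$ we choose a ball $B(z',\kappa h/8) \subset \Omega \cap B(z,h/8)$ by~\eqref{equ:domain}.
We define $n$ and $R$ by
$$
    n := \Big\lceil \sqrt{(d+1) \log(1/h)} \Big\rceil
    \quad \mbox{ and } \quad
    22n \cdot \frac{2\pi\sqrt{d}}{R} = \frac{\kappa h}{8},
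$$
so that $n \geq n_0$ and $R \leq C h^{-1} \sqrt{\log(1/h)}$ for small $h$. We may assume $T(R)>0$, as otherwise $X=Z$ will do.
Let $v$ be given by Lemma~\ref{lem:step}, and put
$$
    G := \{ \xi \st \cos(v \cdot \xi) \leq -1/2 \}, \quad
    M := \mu(G) \geq \frac{T(R)}{6d}, \quad
    \psi(x) := \int_G e^{i x \cdot \xi} \, d\mu(\xi).
$$
Since $G = -G$, the function $\psi$ is real, and by~\eqref{equ:native} each of its translates has RKHS norm at most $\sqrt{M}$.
With $\gamma_l$ and $w_l$ as in Lemma~\ref{lem:persistence}, we consider
$$
    f(x) := \sum_{l \in \Z} \gamma_l w_l \, \psi(x - y + l v).
$$
The expectation of $\sum |\gamma_l| w_l$ is less than $3$.
So the series converges almost surely in $\cH_{K,\Omega}$, and $\|f\|_K > 12\sqrt{M}$ has probability at most $1/4$.
Since $\psi(0) = M$, the centred normal variable $f(y)$ has variance at least $M^2$, and so $|f(y)| < M/4$ has probability at most $1/4$.

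For $z \in Z$, the sequence $F(k) = f(z'+kv)$ is of the form in Lemma~\ref{lem:persistence}.
Here $\varrho$ is the image of $e^{i(z'-y) \cdot \xi} d\mu(\xi)$, restricted to $G$, under $\xi \mapsto e^{i v \cdot \xi}$.
The segment from $z'$ to $z'+22nv$ lies in $B(z',\kappa h/8)$.
By Lemma~\ref{lem:persistence}, applied to $\pm F$, the probability that $f$ has no zero on it is at most $2e^{-n^2} \leq 2h^{d+1}$.
For small $h$, the sum of these probabilities over $z \in Z$ is at most $1/4$.

Hence there is one $f$ with $\|f\|_K \leq 12\sqrt{M}$ and $|f(y)| \geq M/4$ that has a zero in $\Omega \cap B(z,h/8)$ for every $z \in Z$.
Let $X$ contain one such zero for each $z$.
Then $X$ has the stated geometric properties, and $P_X(y) \geq \sqrt{M}/48$ by~\eqref{equ:power}.
\end{proof}

Note that $f$ and $-f$ have the same samples on $X$. So the lower bound holds for any recovery method, linear or not.

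\begin{corollary}
\label{cor:inverse}
Let $\alpha>0$, and suppose that the translation invariant kernel $K(x,y) = \Phi(x-y)$ attains the rate $\alpha/2$ on $\Omega$.
Then, for any integer $r>\alpha$,
\begin{equation}
\label{equ:result}
    \omega_r(\Phi,t) = \cO \Big( \big( t \sqrt{\log(1/t)} \big)^\alpha \Big) \quad \mbox{ for } t \to 0.
\end{equation}
Moreover, the supremum of the rates attained by $K$ is one half of the supremum of all $\gamma$ for which $\Phi$ lies in the H\"older space $\sC^\gamma(\R^d)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:uniform} and Theorem~\ref{thm:inverse}, we have $T(R) = \cO(h^\alpha)$ for $R = C h^{-1} \sqrt{\log(1/h)}$, that is,
$T(R) = \cO((\sqrt{\log R}/R)^\alpha)$.
Summation over dyadic shells in~\eqref{equ:modulus} gives~\eqref{equ:result}.
Also $\int |\xi|^\gamma d\mu < \infty$, and so $\Phi \in \sC^\gamma(\R^d)$, for all $0<\gamma<\alpha$.
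Conversely, $\Phi \in \sC^\gamma(\R^d)$ implies $T(R) = \cO(R^{-\gamma})$ by~\eqref{equ:modulus}, and thus the rate $\gamma/2$ by~\eqref{equ:direct}.
\end{proof}

%%=============================================%%
\section{Sharpness of the Logarithmic Factor}
\label{sec:sharp}
%%=============================================%%
We write $\asymp$ for two-sided estimates up to constant factors.

\begin{theorem}
\label{thm:sharp}
For any $d \geq 1$ and $\alpha>0$ there is a translation invariant $K \in \pd(\R^d)$, where $\Phi$ is integrable and $\hat\Phi$ is positive and continuous, such that
$$
    T(R) \asymp \big( \sqrt{\log R} / R \big)^\alpha
    \quad \mbox{ and } \quad
    \omega_r(\Phi,t) \asymp \big( t \sqrt{\log(1/t)} \big)^\alpha
$$
for $R \to \infty$, $t \to 0$ and any integer $r>\alpha$, whereas
$$
    E(h) \asymp h^{\alpha/2} \quad \mbox{ for } h \to 0
$$
on every compact $\Omega$ satisfying~\eqref{equ:domain}.
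\end{theorem}

In particular, for $\alpha \leq 1$ this kernel attains the rate $\alpha/2$ without being $\alpha$-H\"older continuous, even at the origin.

\medskip
Let us first explain the idea.
The spectrum of $\Phi$ consists of many narrow clusters.
Each cluster contributes to $f \in \cH_{K,\Omega}$ a wave whose phase and amplitude vary almost independently of the other clusters.
If many clusters contribute noticeably, then somewhere in $\Omega$ a few of the waves add up to a monomial, while all others are negligible.
At that place $f$ cannot vanish on the sampling set.
For frequencies near $\ell/h$ we have to tune about $\ell$ waves to precision $e^{-C\ell}$, which takes a distance of about $h e^{C\ell^2}$.
There is room for this in $\Omega$ as long as $\ell$ is at most a small multiple of $\sqrt{\log(1/h)}$.

\subsection{Construction of the Kernel}
Let $\beta = \alpha/2$ and $m = \lceil 2\beta \rceil$, and let $D = D(m,d)$ be as in Fact~3.
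For each {\em level} $j \in \N$ we put
$$
    a_j := \big( \sqrt{j} \, 2^{-j} \big)^\beta, \qquad
    n_j := j^{m+3}, \qquad
    N_j := \big\lceil 2^{8\sqrt{j}} \big\rceil.
$$
The {\em clusters} of level $j$ are indexed by $\cK_j = \{ (j,l) \st 0 \leq l < n_j \}$.
To $k = (j,l)$ we assign two {\em generators}
\begin{equation}
\label{equ:generators}
    \lambda_k \in 2^j (1 + l/n_j) + [0,2^{3j/4}]
    \quad \mbox{ and } \quad
    \delta_k \in [0,2^{3j/4}],
\end{equation}
to be fixed in Lemma~\ref{lem:independent}, and the frequencies $\xi_{k,u} = \lambda_k + u \delta_k$, $0 \leq u < N_j$.
With $x^{(1)}$ denoting the first coordinate of $x$, we define
$$
    \Phi(x) := e^{-|x|^2} \sum_{j=1}^\infty \frac{a_j^2}{n_j N_j} \sum_{k \in \cK_j} \sum_{u=0}^{N_j-1} \cos \big( \xi_{k,u} x^{(1)} \big).
$$
The spectral measure of $\Phi$ is the convolution of a Gaussian probability measure with a finite discrete measure.
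So $\hat\Phi$ is positive and continuous, and $K \in \pd(\R^d)$.
The frequencies of level $j$ lie in $[2^j,C2^j]$ and carry total mass $a_j^2$.
This gives the stated behaviour of $T$, and by~\eqref{equ:modulus} that of $\omega_r$.
Theorem~\ref{thm:inverse} then yields $E(h) \geq c h^\beta$. It remains to prove $E(h) = \cO(h^\beta)$.

\medskip
Let $\cG$ be the complex RKHS of $e^{-|x-y|^2}$ on $\R^d$.
Any $g \in \cG$ satisfies $|g| \leq \|g\|_\cG$ and $|g|_l \leq C_l \|g\|_\cG$, $l \in \N$.
We apply Fact~2 to a direct sum of copies of $\cG$, regarded as a real Hilbert space.
It shows that any $f$ with $\|f\|_K \leq 1$ has the form $f = \sum_j f_j$, where
\begin{equation}
\label{equ:levels}
    f_j(x) = \frac{a_j}{\sqrt{n_j N_j}} \, \re \sum_{k \in \cK_j} \sum_{u=0}^{N_j-1} g_{k,u}(x) \, e^{i \xi_{k,u} x^{(1)}},
    \qquad \sum_{k,u} \|g_{k,u}\|_\cG^2 \leq 1.
\end{equation}
By the Cauchy--Schwarz inequality,
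\begin{equation}
\label{equ:levelbounds}
    \|f_j\|_\infty \leq a_j \quad \mbox{ and } \quad |f_j|_m \leq C \, 2^{jm} a_j.
\end{equation}

Since $E$ is monotone, it suffices to consider $h = 2^{-J}$ for large $J \in \N$. We let
$$
    L := \sqrt{J} \quad \mbox{ and } \quad \eps := 2^{-2L} h^\beta.
$$
From now on, all constants, and the meaning of ``large $J$'', depend only on $\beta$, $d$ and $\kappa$, once the generators are fixed.
We call a level $j$ {\em near} if $|j-J| \leq 2L/\beta$, and we let $\cN$ be the set of all clusters of near levels. For near $j$,
\begin{equation}
\label{equ:near}
    N_j \asymp 2^{8L}, \qquad a_j \leq L^{\cO(1)} 2^{4L} \eps, \qquad \mbox{ and also } \quad |\cN| \leq L^{\cO(1)}.
\end{equation}

\begin{lemma}
\label{lem:independent}
The generators in~\eqref{equ:generators} can be chosen so that the following holds for all large $J$.
Any non-trivial integer combination of at most $L/400$ of the generators $\lambda_k,\delta_k$, $k \in \cN$,
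with coefficients of modulus at most $2^{25L}$, has modulus at least $2^{2J/3}$.
\end{lemma}

\begin{proof}
We choose all generators independently and uniformly from their intervals.
For large $J$, the number of combinations is at most
$$
    \big( 2|\cN| \, (2^{25L+1}+1) \big)^{L/400} \leq 2^{26J/400}.
$$
In a given combination, we fix all generators except one with non-zero coefficient, of level $j$, say.
This shows that the bound fails with probability at most $2^{1+2J/3-3j/4} = 2^{-J/12+\cO(L)}$.
Since $26/400 < 1/12$, the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Tuning the Clusters}
Our next lemma is a quantitative version of Kronecker's theorem.
The use of products of Fej\'er kernels for this purpose goes back to Bohr and Jessen~\cite{Bohr1932}.

\begin{lemma}
\label{lem:tuning}
Let $J$ be large. For each $k \in \cN$, of level $j$, let
$$
    A_k(\psi) = \sum_{u=0}^{N_j-1} A_{k,u} e^{iu\psi}
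    \quad \mbox{ with } \quad \sum_u |A_{k,u}|^2 \leq \frac{a_j^2}{N_j},
$$
and let $B_k(t) = e^{i\lambda_k t} A_k(\delta_k t)$.
Let $b_k \in \bC$ satisfy $|b_k| \leq \max|A_k|$, where at most $L/1000$ of the $b_k$ are non-zero.
Then any interval $I$ of length $\kappa\sqrt{h}$ contains a point $t_0$ with
$$
    |B_k(t_0) - b_k| \leq L^{\cO(1)} \eps \qquad \mbox{ for all } k \in \cN.
$$
\end{lemma}

\begin{proof}
Let $\|A_k\|_2$ be the quadratic mean of $A_k$. By~\eqref{equ:near},
\begin{equation}
\label{equ:envelope}
    \|A_k\|_2 \leq L^{\cO(1)} \eps, \quad
    \sum_u |A_{k,u}| \leq a_j, \quad
    |A_k'| \leq N_j a_j \leq L^{\cO(1)} 2^{12L} \eps.
\end{equation}
Let $S = \{ k \st b_k \neq 0 \}$.
The continuous function $|A_k|$ takes all values between $\|A_k\|_2$ and $\max|A_k|$.
So for $k \in S$ there are angles $\phi_k,\psi_k$ with $|e^{i\phi_k} A_k(\psi_k) - b_k| \leq \|A_k\|_2$, and then
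\begin{equation}
\label{equ:lipschitz}
    |e^{i\phi} A_k(\psi) - b_k| \leq \|A_k\|_2 + N_j a_j \big( |\phi-\phi_k| + |\psi-\psi_k| \big).
\end{equation}
Let $F_Q \geq 0$ be the Fej\'er kernel of degree $Q = \lceil 2^{24L} \rceil$.
It has mean one, its Fourier coefficients are non-negative with sum $Q+1$, and $\phi^2 F_Q(\phi) \leq \pi^2/Q$ on $[-\pi,\pi]$. We put
$$
    W(t) := \prod_{k \in S} F_Q(\lambda_k t - \phi_k) \, F_Q(\delta_k t - \psi_k).
$$
We expand $W$ and $W |B_k - b_k|^2$, for $k \in \cN$, as trigonometric polynomials in the angles $\lambda_{k'} t$, $\delta_{k'} t$, treated as independent variables.
The constant term of $W$ is one.
That of $W|B_k-b_k|^2$ equals $\|A_k\|_2^2$ for $k \notin S$, and by~\eqref{equ:lipschitz} it is at most $3\|A_k\|_2^2 + 6\pi^2 N_j^2 a_j^2/Q$ for $k \in S$.
In both cases it is at most $L^{\cO(1)} \eps^2$.

Any other term involves at most $2|S|+2 \leq L/400$ generators, with integer coefficients of modulus at most $Q + N_j \leq 2^{25L}$.
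By Lemma~\ref{lem:independent}, the mean of its exponential over $I$ has modulus at most $2^{1-2J/3}/|I| = \cO(2^{-J/6})$.
The moduli of the coefficients of $W$ sum to $(Q+1)^{2|S|} \leq 2^{J/20}$,
and those of $|B_k-b_k|^2$ sum to at most $4a_j^2 \leq 2^{\cO(L)} \eps^2$.
As $1/20 < 1/6$, we obtain for large $J$
$$
    \frac{1}{|I|} \int_I W \, dt \geq \frac12
    \quad \mbox{ and } \quad
    \frac{1}{|I|} \int_I W \sum_{k \in \cN} |B_k - b_k|^2 \, dt \leq L^{\cO(1)} \eps^2.
$$
Since $W \geq 0$, the claim follows.
\end{proof}

The values $b_k$ will be chosen so that the waves imitate a monomial on a short interval.
This is the mechanism known from superoscillations~\cite{Berry1994}. We need a bound on its cost.

\begin{lemma}
\label{lem:monomial}
There is a constant $C_1 = C_1(m,D)$ with the following property.
Let $\ell>0$, $\theta \in (0,1]$ and $q = \lceil C_1(1+\ell) \rceil$, and let $\eta_1 < \cdots < \eta_q$ in $[1,3]$ have mutual distances at least $\theta^2/(4q)$.
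Then there are $c_k \in \bC$ with $|c_k| \leq m! \, \ell^{-m} (100/\theta^2)^q$ and
$$
    \Big| t^m - \sum_{k=1}^q c_k e^{i \eta_k \ell t} \Big| \leq 2^{-m-3} \qquad \mbox{ for } |t| \leq D.
$$
\end{lemma}

\begin{proof}
Let $p_k$ be the Lagrange polynomials for the nodes $\eta_k$, and let $c_k := (i\ell)^{-m} p_k^{(m)}(0)$.
On the complex unit disc,
$$
    |p_k| \leq \frac{4^{q-1} (4q/\theta^2)^{q-1}}{(k-1)! \, (q-k)!}
    \leq \Big( \frac{32}{\theta^2} \Big)^{q-1} \frac{q^q}{q!}
    \leq \Big( \frac{100}{\theta^2} \Big)^q,
$$
and Cauchy's estimate gives the bound on $c_k$.

For fixed $|t| \leq D$, let $G(\eta) = e^{i\eta\ell t}$, with interpolant $p = \sum G(\eta_k) p_k$.
The error to be estimated is $\ell^{-m} |(G-p)^{(m)}(0)|$.
By the Hermite--Genocchi formula, $|G-p| \leq (4D\ell)^q e^{D\ell}/q!$ on the unit disc.
If $C_1 \geq m$, then $\ell \leq q$ and $\ell^{q-m} \leq (1+\ell)^q \leq (q/C_1)^q$.
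So the error is at most $m! \, (4De^{D+1}/C_1)^q$, which is below $2^{-m-3}$ for large $C_1$.
\end{proof}

\subsection{Convergence at the Full Rate}
We describe the position of a level $j$ by $s_j := L \, 2^{J-j}$, so that
\begin{equation}
\label{equ:position}
    2^j h = L/s_j \quad \mbox{ and } \quad a_j = (j/J)^{\beta/2} s_j^\beta \, h^\beta.
\end{equation}
The bounds~\eqref{equ:levelbounds} will be good enough if $s_j$ is bounded or if $s_j > L^2$.
For the levels in between, the zeros of $f$ force a better bound.

\begin{proposition}
\label{pro:critical}
There is a constant $s_* \geq 3$ such that the following holds for large $J$.
If $f = \sum f_j$ is as in~\eqref{equ:levels} and vanishes on a set $X \subset \Omega$ with $h_{X,\Omega} \leq h$, then
$$
    \|f_j\|_\infty \leq 2 s_j^{-\beta-1} a_j \qquad \mbox{ whenever } s_* \leq s_j \leq L^2.
$$
\end{proposition}

\begin{proof}
Fix such a level $j$. It is near, since $|j-J| \leq \log_2 L$.
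Let $\theta = s_j^{-\beta-1}$, $\ell = L/s_j \geq 1/L$ and $q = \lceil C_1(1+\ell) \rceil$. We have
$$
    q \log_2(100/\theta^2) \leq C (1 + L/s_j) \log s_j \leq 2C \log L + C L \, \frac{\log s_*}{s_*},
$$
with $C$ independent of $s_*$. We fix $s_*$ so large that, for large $J$,
\begin{equation}
\label{equ:budget}
    q \leq q \log_2(100/\theta^2) \leq L/1000.
\end{equation}

Suppose that $|f_j(y)| > 2\theta a_j$ for some $y \in \Omega$.
For $k \in \cN$ of level $j'$, we define $A_k$ and $B_k$ as in Lemma~\ref{lem:tuning}, with the coefficients
$$
    A_{k,u} := a_{j'} \, g_{k,u}(y) / \sqrt{n_{j'} N_{j'}}.
$$
Then
$$
    |f_j(y)| \leq \sum_{k \in \cK_j} \max|A_k|
    \quad \mbox{ and } \quad
    \sum_{k \in \cK_j} \max|A_k|^2 \leq a_j^2/n_j.
$$

\medskip
{\em Step 1: Selection of clusters.}
Call $k \in \cK_j$ {\em active} if $\max|A_k| \geq \theta a_j/n_j$.
The other clusters contribute at most $\theta a_j$ to the first sum.
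So the active ones contribute more than $\theta a_j$, and by the Cauchy--Schwarz inequality there are more than $\theta^2 n_j$ of them.
For large $J$ we have $\theta^2 n_j \geq J^{-2\beta-2} j^{m+3} \geq q$.
Taking every $\lfloor \theta^2 n_j/q \rfloor$-th active cluster, we find a set $S$ of $q$ active clusters
whose numbers $\eta_k := 2^{-j}\lambda_k \in [1,3]$ have mutual distances at least
$$
    \frac{\theta^2}{2q} - 2^{-j/4} \geq \frac{\theta^2}{4q}.
$$

\medskip
{\em Step 2: Selection of a ball.}
Let $c_k$, $k \in S$, be given by Lemma~\ref{lem:monomial}. We put
$$
    \rho := 2^L \eps = 2^{-L} h^\beta, \qquad
    b_k := \rho c_k \mbox{ for } k \in S, \qquad
    b_k := 0 \mbox{ for } k \in \cN \setminus S.
$$
Since $\eta_k \ell = \lambda_k h$, we have
\begin{equation}
\label{equ:pattern}
    \Big| \rho \, (t/h)^m - \sum_{k \in \cN} b_k e^{i\lambda_k t} \Big| \leq 2^{-m-3} \rho \qquad \mbox{ for } |t| \leq Dh.
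\end{equation}
By~\eqref{equ:budget}, $|b_k| \leq m! \, L^m 2^{L/1000 - L} h^\beta$, whereas $\theta a_j/n_j \geq L^{-\cO(1)} h^\beta$.
Thus $|b_k| \leq \max|A_k|$ for large $J$, and Lemma~\ref{lem:tuning} applies.

By~\eqref{equ:domain}, $\Omega \cap B(y,\sqrt{h})$ contains a ball of radius $\kappa\sqrt{h}$.
Moving its centre by at most $\kappa\sqrt{h}/2$ in the first coordinate, we reach a point $z$
for which $t_0 = z^{(1)}$ satisfies the conclusion of Lemma~\ref{lem:tuning}.
For large $J$, the ball $U := B(z,Dh)$ lies in $\Omega \cap B(y,\sqrt{h})$.

\medskip
{\em Step 3: The shape of $f$ on $U$.}
Let $x \in U$ and $t = x^{(1)} - t_0$. First let $j'$ be a near level.
Replacing $g_{k,u}(x)$ by $g_{k,u}(y)$ in~\eqref{equ:levels}, we get
$$
    \Big| f_{j'}(x) - \re \sum_{k \in \cK_{j'}} B_k(t_0+t) \Big| \leq C \sqrt{h} \, a_{j'} \leq \eps.
$$
For $k \in \cK_{j'}$, we obtain from~\eqref{equ:envelope} and $\delta_k h \leq 2^{-J/4+\cO(L)}$ that
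$$
    | B_k(t_0+t) - B_k(t_0) e^{i\lambda_k t} | \leq N_{j'} a_{j'} \, \delta_k Dh \leq \eps.
$$
By the choice of $t_0$ and by~\eqref{equ:pattern}, the sum of all near levels therefore differs from $\rho (t/h)^m$
by at most $2^{-m-3}\rho + L^{\cO(1)}\eps$.

By~\eqref{equ:levelbounds}, the levels $j' > J + 2L/\beta$ contribute at most $\sum a_{j'} \leq C L^\beta \eps$.
The sum of the levels $j' < J - 2L/\beta$ differs on $U$ from its Taylor polynomial $p_0$ of degree $m-1$ at $z$ by at most
$$
    C \sum (2^{j'} h)^m a_{j'} \leq C L^\beta h^\beta \sum (2^{j'} h)^{m-\beta} \leq C L^\beta \eps,
$$
where we used $m - \beta \geq \beta$. As $\eps = 2^{-L}\rho$, we conclude that for large $J$
$$
    |f - p| \leq 2^{-m-2} \rho \mbox{ on } U,
    \quad \mbox{ where } \quad
    p(x) := p_0(x) + \rho \Big( \frac{x^{(1)} - t_0}{h} \Big)^m.
$$

Since $f$ vanishes on $X$, \eqref{equ:norming} implies $|p| \leq 2^{-m-1}\rho$ on $U$.
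As $D \geq m$, the $m$-th difference of $p$ at $z$, with step $h$ in the first coordinate, is then at most $\rho/2$ in modulus.
But this difference equals $m! \, \rho$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $h = 2^{-J}$ with $J$ large, and let $f$, with $\|f\|_K \leq 1$, vanish on a set $X$ with $h_{X,\Omega} \leq h$.
We write $f = f' + f''$, where $f'$ is the sum of the $f_j$ with $s_j > L^2$.
For these levels $2^j h < 1$, so that~\eqref{equ:levelbounds}, \eqref{equ:position} and $m \geq 2\beta$ give
$$
    h^m |f'|_m \leq C h^\beta \sum_{s_j > L^2} (L/s_j)^{2\beta} s_j^\beta
    = C h^\beta \sum_{s_j > L^2} (L^2/s_j)^\beta \leq C h^\beta.
$$
By Proposition~\ref{pro:critical}, \eqref{equ:levelbounds} and~\eqref{equ:position},
$$
    \|f''\|_\infty \leq C h^\beta \sum_{s_* \leq s_j \leq L^2} s_j^{-1} + \sum_{s_j < s_*} a_j \leq C h^\beta,
$$
since the last sum is bounded by a constant multiple of its first term.
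We apply~\eqref{equ:sampling} to $f'$ and to $f''$. As $f$ vanishes on $X$, this gives $|f(y)| \leq Ch^\beta$ for all $y \in \Omega$.
By~\eqref{equ:power}, $E(h) \leq C h^\beta$, which was the only statement left to prove.
\end{proof}

\begin{remark}
No condition on the order of magnitude of $\omega_r(\Phi,t)$ is equivalent to the rate $\alpha/2$. Indeed, the kernel with
$$
    \hat\Phi(\xi) = (1+|\xi|^2)^{-(d+\alpha)/2} \big( \log(2+|\xi|^2) \big)^{\alpha/2}
$$
has, up to constants, the same tail and the same moduli of order $r>\alpha$ as the kernel of Theorem~\ref{thm:sharp}.
But by~\eqref{equ:schaback} and~\eqref{equ:direct} it satisfies $E(h) \asymp (h \sqrt{\log(1/h)})^{\alpha/2}$.
So the lower bound~\eqref{equ:main} and the upper bound~\eqref{equ:direct} are both attained, by kernels of equal smoothness.
\end{remark}

%%=============================================%%
\section{Conclusion and Future Work}
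%%=============================================%%
For translation invariant kernels, the convergence rate $\alpha/2$ on irregular samples implies the modulus of smoothness
$\cO((t\sqrt{\log(1/t)})^\alpha)$, and nothing better.
Hence the H\"older condition in~\cite{Iske2025} has the right exponent for every such kernel, although the condition itself is not necessary.

\medskip
For $d \geq 2$, the kernel of Theorem~\ref{thm:sharp} is not radial.
Corollary~\ref{cor:inverse} covers radial kernels, but we do not know whether the logarithm is needed for them.

\medskip
Our results concern the uniform norm.
It would also be of interest to find out which property of the spectral measure is forced by a convergence rate in $L^2(\Omega)$.

\end{document}
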